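\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the optimal growth rate in illiquid markets
with Gaussian prices of negative memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discrete-time market with power-law price impact, in which the price
increments are centred, stationary and Gaussian, with covariances that sum to zero
and have a negative power-law tail. Nagy and R\'asonyi determined the growth order of
the maximal expected wealth and showed that, for a small impact coefficient, an
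explicit contrarian strategy attains it. We give a short, self-contained proof of
their theorem under the same assumptions. It rests on one covariance inequality,
obtained by counting terms.
\end{abstract}

\section{Introduction}

Fractional Brownian motion (FBM) is a basic model for an asset price that remembers
its past. If trading is free and the Hurst parameter $H$ differs from $1/2$, this
memory can be turned into arbitrage, see \cite{rogers}. Superlinear trading costs put
a ceiling on profits, see \cite{gr}, and one may then ask how fast the best expected
profit grows with the horizon.

Guasoni, Nika and R\'asonyi \cite{gnr} answered this question for FBM and for a class
of Gaussian processes with long memory. Nagy and R\'asonyi \cite{nr} then settled, in
discrete time, the case of Gaussian prices with negative memory, which corresponds to
$H<1/2$. Both regimes are discussed in the dissertation \cite{nagy}. For quadratic
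costs in continuous time, a formula for the optimizer and the value is given in
\cite{dg}.

This note gives a simpler proof of the main result of \cite{nr}, with the same
hypotheses, strategy and conclusions. The difficulty is to show that the strategy
earns enough before costs. In \cite{nr} this is done by comparing the covariance of
the price with that of FBM, deducing three bounds for a regression coefficient in three
ranges of the time variables, and cutting the expected gain into four blocks.

We avoid this analysis. The covariance between the current price and a later price move
is a sum of covariances of increments. We bound all its terms by one and the same
negative number, apart from a bounded number of exceptions. The resulting inequality,
Lemma \ref{lem:cov}, holds for \emph{all} pairs of times, so it can be summed over the
whole trading period at once. The exceptions only produce a term of lower order.

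Three elementary steps are kept from \cite{nr}, which builds on \cite{gnr}: the pathwise
upper bound on wealth (an idea going back to \cite{gr}), Jensen's inequality for the
liquidation cost, and Gaussian regression on the current price. The growth order of the
variance in Lemma \ref{lem:var} is also in \cite{nr}, and estimates of this kind are
classical in time series analysis, see e.g.\ \cite{gks}; here it comes from a
telescoping sum. All these steps are proved below, and no result of the cited works is
used in the proof.

\section{Market model}

The setting is that of \cite{nr}. On a probability space with a filtration
$(\mathcal{F}_t)_{t\in\mathbb{N}}$, an adapted process $(S_t)_{t\in\mathbb{N}}$ gives the
price of a risky asset, while cash earns no interest. Fix an impact exponent
$\alpha>1$ and an impact coefficient $\lambda>0$.

A strategy with horizon $T\in\mathbb{N}$ is a real-valued adapted process
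$\phi=(\phi_t)_{t=0}^T$, where $\phi_t$ is the number of shares bought at time $t$.
An investor who begins with no cash and no shares is left with the cash amount
\begin{equation}\label{eq:wealth}
X_T(\phi):=-\sum_{t=0}^T\phi_tS_t-\lambda\sum_{t=0}^T|\phi_t|^\alpha .
\end{equation}
Let $\mathcal{A}(T)$ consist of the strategies that close their position, meaning
$\sum_{t=0}^T\phi_t=0$, and for which the negative part of $X_T(\phi)$ is integrable.
The maximal expected wealth is
\[
u(T):=\sup_{\phi\in\mathcal{A}(T)}E[X_T(\phi)].
\]

\section{Asymptotically optimal investment}

The hypothesis on the price is Assumption 3.1 of \cite{nr}.

\begin{assumption}\label{ass}
We have $S_0=0$ and $S_t=Z_1+\dots+Z_t$ for $t\ge1$, where $(Z_t)_{t\in\mathbb{Z}}$ is a
centred stationary Gaussian sequence, and $\mathcal{F}_t=\sigma(Z_i,\ i\le t)$. For some
constants $\chi\in(-2,-1)$, $T_0>0$ and $J_1,J_2<0$, the covariances
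$r(k):=\cov(Z_0,Z_k)$ obey
\begin{equation}\label{eq:tail}
J_1k^\chi\le r(k)\le J_2k^\chi\qquad\text{for all }k\ge T_0,
\end{equation}
as well as
\begin{equation}\label{eq:zero}
\sum_{k\in\mathbb{Z}}r(k)=0 .
\end{equation}
\end{assumption}

Throughout, we write
\[
H:=\frac{\chi}{2}+1\in\Bigl(0,\frac12\Bigr),\qquad
p:=1+\frac1{\alpha-1}=\frac{\alpha}{\alpha-1},\qquad
\gamma:=Hp+1 .
\]
The result to be proved is Theorem 3.3 of \cite{nr}.

\begin{theorem}[Nagy and R\'asonyi]\label{thm}
Suppose that Assumption \ref{ass} holds. For every $\lambda>0$,
\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\frac{u(T)}{T^\gamma}<\infty .
\end{equation}
For $T\ge6$, put $n:=3\lfloor T/6\rfloor$ and define $\phi=\phi(T,\alpha)$ by
\begin{equation}\label{eq:strategy}
\phi_t:=
\begin{cases}
-\sgn(S_t)|S_t|^{\frac1{\alpha-1}}, & 0\le t\le n,\\[2pt]
-\frac1n\sum_{i=0}^n\phi_i, & n<t\le 2n,\\[2pt]
0, & 2n<t\le T.
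\end{cases}
\end{equation}
Then $\phi(T,\alpha)\in\mathcal{A}(T)$ and, for all sufficiently small $\lambda>0$,
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac{E[X_T(\phi(T,\alpha))]}{T^\gamma}>0 .
\end{equation}
\end{theorem}

\begin{remark}
It helps to read \eqref{eq:strategy} as a collection of round trips. For each
$1\le t\le n<s\le 2n$, the investor buys $\phi_t/n$ shares at time $t$ and sells them at
time $s$. Before costs, the expected gain of this round trip turns out to be a positive
multiple of $-\cov(S_s-S_t,S_t)$. We never need to decide which round trips are
profitable, since only the total matters.
\end{remark}

\section{Proofs}

We write $a_t\asymp b_t$ if $a_t/b_t$ stays between two positive constants, for all
integers $t\ge1$ unless another range is indicated. Constants may depend on $\alpha$ and
on the data of Assumption \ref{ass}, but not on $\lambda$ or on any time variable. We
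use the familiar relations
\begin{equation}\label{eq:powers}
\sum_{k=1}^t k^a\asymp t^{a+1}\quad(a>-1),\qquad\qquad
\sum_{k>t}k^a\asymp t^{a+1}\quad(a<-1).
\end{equation}

\subsection{Bounds for variance and covariance}

Let $\sigma_t:=\sqrt{\var(S_t)}$.

\begin{lemma}\label{lem:var}
Under Assumption \ref{ass}, $\sigma_t\asymp t^H$.
\end{lemma}

\begin{proof}
Expanding $\var(S_t+Z_{t+1})$ and using \eqref{eq:zero}, we get
\[
\sigma_{t+1}^2-\sigma_t^2=r(0)+2\sum_{k=1}^t r(k)=-2\sum_{k>t}r(k).
\]
By \eqref{eq:tail} and \eqref{eq:powers}, this is $\asymp t^{\chi+1}$ for $t\ge T_0$.
As $\chi+1>-1$, summation gives $\sigma_t^2\asymp t^{\chi+2}=t^{2H}$ for all large $t$.
To include the finitely many remaining $t\ge1$, we only need $\sigma_t>0$. This holds
because $k\sigma_t\ge\sigma_{kt}$, by stationarity and the triangle inequality in $L^2$,
and $\sigma_{kt}>0$ for large $k$.
\end{proof}

\begin{lemma}\label{lem:cov}
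Under Assumption \ref{ass}, with $K:=T_0^2\,(r(0)+|J_2|)$,
\[
\cov(S_s-S_t,S_t)\le K-|J_2|\,t\,(s-t)\,s^{\chi}\qquad\text{for all }1\le t<s .
\]
\end{lemma}

\begin{proof}
The covariance is the sum of the $t(s-t)$ terms $r(j-i)$ with $1\le i\le t<j\le s$.
Each term with $j-i\ge T_0$ is at most $-|J_2|s^\chi$, by \eqref{eq:tail} and
$j-i\le s$. For any other term, the positive integers $j-t$ and $t+1-i$ are both less
than $T_0$, so there are at most $T_0^2$ such terms. Each of them is at most $r(0)$,
hence exceeds $-|J_2|s^\chi$ by at most $r(0)+|J_2|$.
\end{proof}

\subsection{Estimates for the expected wealth}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $m$ be the $p$th absolute moment of a standard normal variable, so that
$E|S_t|^p=m\sigma_t^p$. For all real $x,y$,
\[
-xy-\lambda|x|^\alpha\le\lambda^{1-p}|y|^p,
\]
since the left-hand side is at most $|xy|$ and can be positive only if
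$|x|<(|y|/\lambda)^{p-1}$. Applying this to each time in \eqref{eq:wealth} and using
Lemma \ref{lem:var}, we obtain
\[
u(T)\le\lambda^{1-p}\,m\sum_{t=1}^T\sigma_t^p,
\qquad\text{where}\quad \sum_{t=1}^T\sigma_t^p\asymp T^{\gamma}.
\]
This proves \eqref{eq:upper}.

Now let $\phi$ be given by \eqref{eq:strategy}. It is adapted, sums to zero and has finite
moments of all orders, so $\phi\in\mathcal{A}(T)$. Note that $\phi_0=0$ and
$|\phi_t|^\alpha=-\phi_tS_t=|S_t|^p$ for $t\le n$. For each of the $n$ liquidation times
$s\in\{n+1,\dots,2n\}$, Jensen's inequality gives
$|\phi_s|^\alpha\le\frac1n\sum_{t=1}^n|S_t|^p$. Substituting \eqref{eq:strategy} into
\eqref{eq:wealth} therefore yields
\begin{equation}\label{eq:trips}
X_T(\phi)\ge\frac1n\sum_{t=1}^n\sum_{s=n+1}^{2n}\phi_t\,(S_s-S_t)
-2\lambda\sum_{t=1}^n|S_t|^p .
\end{equation}

Fix $1\le t\le n<s\le2n$. The variable
$S_s-S_t-\sigma_t^{-2}\cov(S_s-S_t,S_t)\,S_t$ is centred, uncorrelated with $S_t$ and
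jointly Gaussian with it. It is thus independent of $S_t$, and so of $\phi_t$. Since
$E[\phi_tS_t]=-m\sigma_t^p$, it follows that
\[
E[\phi_t(S_s-S_t)]=-m\sigma_t^{p-2}\cov(S_s-S_t,S_t)
\ge m\sigma_t^{p-2}\bigl(|J_2|\,t\,(s-n)\,(2n)^\chi-K\bigr),
\]
where we used Lemma \ref{lem:cov}, $s-t\ge s-n$ and $s^\chi\ge(2n)^\chi$. The average of
$s-n$ over $n<s\le 2n$ is at least $n/2$, so \eqref{eq:trips} gives
\[
E[X_T(\phi)]\ge m|J_2|2^{\chi-1}n^{\chi+1}\sum_{t=1}^n t\,\sigma_t^{p-2}
-mK\sum_{t=1}^n\sigma_t^{p-2}-2\lambda m\sum_{t=1}^n\sigma_t^{p}.
\]
As $H(p-2)>-H>-1$, Lemma \ref{lem:var} and \eqref{eq:powers} show that the three sums are
$\asymp n^{\gamma+1-2H}$, $\asymp n^{\gamma-2H}$ and $\asymp n^{\gamma}$, respectively.
Recalling that $\chi+1=2H-1$, we find constants $c_1,c_2,c_3>0$, independent of $\lambda$
and $T$, such that
\[
E[X_T(\phi)]\ge c_1n^\gamma-c_2n^{\gamma-2H}-\lambda c_3n^\gamma .
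\]
Since $H>0$ and $n/T\to1/2$, the lower limit in \eqref{eq:lower} is at least
$2^{-\gamma}(c_1-\lambda c_3)$, which is positive whenever $\lambda<c_1/c_3$.
\end{proof}

\end{document}
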